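# Sample Complexity of Learning Markov Random Fields in the Presence of Unknown Self-Masking Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

Entries of a dataset often go missing because of their own values (*self-masking*). Neither the joint distribution nor the missingness mechanism is then identifiable in general, but conditional independence survives the deletion of incomplete rows. We use this observation to determine how many samples are needed to learn the interactions of a bounded-width pairwise Markov random field when every variable is self-masked by an unknown mechanism.

With $n\to\infty$ variables, maximum degree $d$ and accuracy $\varepsilon$, the answer is $\Theta(\varepsilon^{-2}\log n)$ for binary variables and $\Theta(\min\{d,1/\varepsilon\}\,\varepsilon^{-2}\log n)$ for every larger alphabet. If the mechanism is known, $O(\varepsilon^{-2}\log n)$ samples suffice for all alphabets. Not knowing the mechanism therefore costs only a constant factor with two states, and a factor $\min\{d,1/\varepsilon\}$ with three or more. We assume no completeness, rank or correlation-decay condition. The binary rate is attained in time $\tilde O(n^2/\varepsilon^3)$, and the general rate in polynomial time for each fixed $\varepsilon$.

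## 1 Introduction

Markov random fields (MRFs) are a standard model for high-dimensional discrete data, and such data are rarely complete. Missingness is usually classified as completely at random (MCAR), at random, or not at random (Rubin 1976). A basic instance of the last kind is self-masking, as when a survey question is skipped because of its answer.

With complete data, an MRF of bounded width can be learned from $O(\log n)$ samples (Klivans and Meka 2017; Wu, Sanghavi and Dimakis 2019). Existing extensions to missing data treat the MCAR case. Hamilton, Koehler and Moitra (2017) handle bounded degree and a fixed erasure probability. Goel, Kane and Klivans (2019) learn Ising models from $O(\varepsilon^{-4}\log n)$ samples when the erasure rates are known or all equal, and they list distinct unknown rates as an open problem.

However, when the unknown rates also depend on the hidden values, they need not be identifiable at all. Nonparametric identification results restore identifiability through a completeness condition (d'Haultfœuille 2010; Li et al. 2023). That condition can fail even at a strongly interacting node (Example 1). To our knowledge, the sample complexity of learning an MRF in this setting has not been determined.

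Our starting point comes from causal discovery. Qiao et al. (2024, Theorem 1) show that an indicator caused only by its own variable does not disturb a conditional independence test under test-wise deletion. Indeed, deletion multiplies the distribution by one unknown factor per variable. In an MRF, such factors change the external fields and leave the interactions alone. But deletion on a neighborhood of size $d$ may retain only an $e^{-\Theta(d)}$ fraction of the rows. This raises two questions: 1) Can the invariance be used without this exponential loss? 2) How much loss is unavoidable?

For the first question, we express the invariance through linear operators on observed data, and we bound the error in an interaction by the commutator of two operators. For the second, we hide a change in one interaction among the masks of many weak common neighbors. The contributions are:

1. a stability theorem that identifies interactions without identifying the mechanism;
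2. a lower bound showing that unknown self-masking worsens the rate for every alphabet with at least three states;
3. an estimator that matches this bound in high dimension;
4. a nearly quadratic-time algorithm with the optimal rate for binary variables.

## 2 Problem Definition

**Missingness Graph.** Let $V=\{1,\dots,n\}$ with $n\ge2$, and let each $X_i$ take values in $\mathcal A=\{0,\dots,k-1\}$. We observe $X_i^*=X_i$ if the indicator $R_i$ is $0$, and $X_i^*={?}$ if $R_i=1$. The only parent of $R_i$ is $X_i$, which Qiao et al. call *weak* self-masking.

**Assumption 1 (Weak self-masking with positivity).** Given $X$, the indicators are independent and $\Pr(R_i=0\mid X)=\pi_i(X_i)$, for unknown functions $\pi_i:\mathcal A\to[\rho,1]$, where $\rho>0$.

**Markov Random Field.** The complete data follow
$$P(x)\propto\exp\Big(\sum_i\theta_i(x_i)+\sum_{i<j}W_{ij}(x_i,x_j)\Big),\qquad W_{ji}=W_{ij}^{\top}.$$
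Without loss of generality, each $W_{ij}$ has zero row and column sums. The pairs with $W_{ij}\ne0$ form a graph of maximum degree at most $d$, where $1\le d\le n-1$.

**Assumption 2 (Bounded width).** For every $i$, $\|\theta_i\|_\infty+\sum_{j\ne i}\|W_{ij}\|_\infty\le\lambda$, where $\lambda>0$.

**Example 1 (The mechanism is not identifiable).** Let $k=3$, $g=(1,-1,0)$ and $q=g^2-2/3$. For $|t|\le1/2$, put
$$P_t(a,b)=\tfrac19\big(1+\tfrac12g(a)g(b)\big)\big(1+tq(b)\big),\qquad \pi_1\equiv1,\qquad \pi_2=\frac1{2(1+tq)}.$$
For every $t$, $X_1$ is uniform and $P_t(a,b)\pi_2(b)$ is the same. So the observed law does not depend on $t$, although $P_t$, $\theta_2$ and $\pi_2$ do. The interaction $W_{12}$ does not depend on $t$.

Our **goal** is to find the least number $N^*$ of independent copies of $X^*$ from which some estimator achieves
$$\max_{u\ne v}\|\hat W_{uv}-W_{uv}\|_\infty\le\varepsilon$$
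with probability at least $1-\delta$, for every model above. This recovers the graph if every edge has $\|W_{uv}\|_\infty>2\varepsilon$.

The parameters $k,\lambda,\rho$ are known, and all constants depend only on them. We assume that $\delta\le1/8$ and that $\varepsilon$ is below a small constant, and we write
$$m=\min\{d,1/\varepsilon\}.$$
It suffices to estimate within $\varepsilon$ the log odds ratios
$$J_{uv}(a,a';b,b')=W_{uv}(a',b')-W_{uv}(a',b)-W_{uv}(a,b')+W_{uv}(a,b),$$
because their average over $a,b$ is $W_{uv}(a',b')$.

## 3 Identifiability Results

We first give observable conditions that determine an interaction up to a controlled error (Theorem 1). We then show that some loss in samples is necessary (Theorem 2).

### 3.1 Identification of Interactions

**Test-wise deletion as an operator.** Let $Z_{l,b}=\mathbf 1\{X_l^*=b\}$. A *pattern* $\sigma$ assigns values in $\mathcal A$ to $|\sigma|\ge0$ of the variables, and $Z_\sigma=\prod_{(l,b)\in\sigma}Z_{l,b}$. For $g:\mathcal A\to\mathbb R$, write $[g]_l=\sum_bg(b)Z_{l,b}$. This equals $g(X_l)$ when $X_l$ is observed and $0$ otherwise, so multiplying by it performs test-wise deletion on $l$.

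**Definition 1 (Switch).** Put $\Lambda=3ke^{4\lambda}/\rho$. A *switch* at $(u;a\to a')$ is a tuple $F=(c,(\varphi_l,w_l)_{l\ne u})$ with
$$c\in[1/\Lambda,\Lambda],\qquad \varphi_l:\mathcal A\to[1,\infty),\qquad\sum_l\|\varphi_l-1\|_1\le\Lambda,\qquad w_l:\mathcal A\to[1,1/\rho].$$
It acts linearly on functions of $X^*_{-u}$ by $\mathcal F=\bigotimes_{l\ne u}\mathcal F_l$, where
$$\mathcal F_l[g]_l=[\varphi_lg]_l,\qquad \mathcal F_l1=1+[w_l(\varphi_l-1)]_l.$$
Its *calibration gaps* are $\gamma_l=1-[w_l]_l$.

A switch is a guess at the reweighting that turns rows with $X_u=a$ into rows with $X_u=a'$, and $w_l$ is a guess at $1/\pi_l$. On a test-wise deleted variable, the weight $w_l$ is not needed.

With $t_l=W_{ul}(a',\cdot)-W_{ul}(a,\cdot)$, the *true switch* is
$$\varphi_l=e^{t_l-\min t_l},\qquad w_l=\frac1{\pi_l},\qquad c=\frac{\pi_u(a')}{\pi_u(a)}\exp\Big(\theta_u(a')-\theta_u(a)+\sum_l\min t_l\Big).$$
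By Assumption 2, it is a switch and satisfies $\sum_l\|\varphi_l-1\|_1\le ke^{4\lambda}\le\Lambda/3$.

**Lemma 1.** *For the true switch, $E[Z_{u,a'}f]=c\,E[Z_{u,a}\mathcal Ff]$ whenever $f$ does not involve $X_u^*$, and $E[\gamma_lf]=0$ whenever $f$ does not involve $X_l^*$.*

**Identifying interactions with incorrect weights.** By Example 1, these equations can also hold with weights far from $1/\pi_l$. The next theorem shows that this does no harm.

**Theorem 1 (Stable identification).** *Let $F$ be any switch at $(u;a\to a')$, and let $F'$ be the true switch at $(v;b\to b')$, where $v\neq u$. Let $L\subseteq U=V\setminus\{u,v\}$ and $\eta\ge0$. Suppose that*
$$\big|E[Z_{u,a'}Z_\sigma-cZ_{u,a}\mathcal FZ_\sigma]\big|\le\eta2^{|\sigma|}\quad\text{for all $\sigma$ avoiding $u$},\tag{1}$$
$$\sum_{l\in L\setminus\sigma}\big|E[\gamma_lZ_\sigma]\big|\le\eta2^{|\sigma|}\quad\text{for all }\sigma.\tag{2}$$
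*Then*
$$\Big|\log\frac{\varphi_v(b')}{\varphi_v(b)}-J_{uv}(a,a';b,b')\Big|\le C\Big(\eta+\sum_{l\in U\setminus L}\|\varphi_l-1\|_1\|\varphi_l'-1\|_1\Big).$$

Thus only the variables that matter to both switches need calibration. For accuracy $\varepsilon$ there are $O(m)$ of them. Their gaps enter (2) through a sum, whereas deleting on all of them would involve a product.

### 3.2 Limits of Identification

**Theorem 2 (Lower bound).** *For every $k\ge2$, $N^*\ge C^{-1}\varepsilon^{-2}\log(n/\delta)$. If $k\ge3$, $\rho<1$ and $n\ge m^2$, then*
$$N^*\ge C^{-1}\,m\,\varepsilon^{-2}\log(n/\delta).$$

**Example 2 (Illustrating Theorem 2).** Let $u$ and $v$ have $r$ common neighbors, each attached with strength $s$. At every common neighbor, change the field and the mask together as in Example 1. This changes the dependence induced between $u$ and $v$ by order $rs^2$, and we cancel the change by adjusting $W_{uv}$. The only observable trace is a change of order $s^2$ in each neighbor's conditional missing rate. So an error $\varepsilon\asymp rs^2$ costs only $rs^4\asymp\varepsilon^2/r$ in Kullback–Leibler divergence. The degree and width constraints allow $r\asymp m$. The construction needs $g^2$ to be nonconstant, which fails for $g=(1,-1)$.

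## 4 Algorithms for Learning Interactions from Self-Masked Data

Let $\hat E$ denote the average over the $N$ observed rows. The first algorithm uses a constant $\Gamma$ and a tolerance $\tau\asymp\varepsilon$ with $1/\tau$ an integer; both are fixed in the proof. The *heavy set* of a switch is
$$K(F)=\{l:\|\varphi_l-1\|_\infty>\tau\}.$$
In a *grid switch*, every $\varphi_l(b)$ is a multiple of $\tau^2$, the numbers $c$ and $w_l(b)$ lie in fixed $\tau^2$-nets of their ranges, and $w_l\equiv1$ whenever $\varphi_l\equiv1$.

**Algorithm 1 (Switch search, any alphabet).**

1. For each $u$ and $a\ne a'$, find by enumeration a grid switch $F$ that satisfies (1) and (2) with $\hat E$ in place of $E$, with $L=K(F)$ and with $\eta=\Gamma\tau$. We say that such a switch *passes*.
2. Set $\hat J_{uv}(a,a';b,b')=\log(\varphi_v(b')/\varphi_v(b))$, or $0$ if $a=a'$. Average over $a,b$ to obtain $\hat W_{uv}(a',b')$.

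**Theorem 3 (Soundness of Algorithm 1).** *If*
$$N\ge C\,m\,\varepsilon^{-2}\big(\log(n/\delta)+m\big),$$
*then Algorithm 1 has error at most $\varepsilon$ with probability at least $1-\delta$. It does not need to know $d$, and it runs in time $N(n/\varepsilon)^{C/\varepsilon^2}$.*

**Remark 1 (Known mechanism).** If $\pi$ is known, take any switch with $w_l=1/\pi_l$ that satisfies the empirical version of (1). The left side of (2) vanishes for $L=U$. Theorem 1 and Lemma 2 in the appendix then show that $C\varepsilon^{-2}\log(n/\delta)$ samples suffice for every $k$. So the factor $m$ is due to not knowing the mechanism.

For $k=2$ the weights can be avoided. Fix $u$ and $\beta\in\mathbb R^{V\setminus\{u\}}$, and define
$$b_l=\mathbf 1\{\beta_l\ge0\},\qquad\psi_l=1+|\beta_l|Z_{l,b_l},\qquad\Psi=\prod_l\psi_l,\qquad\hat c=\frac{\hat EZ_{u,1}}{\hat E[Z_{u,0}\Psi]},$$
$$\hat G_l=(2b_l-1)\frac{\hat E[Z_{l,1-b_l}(Z_{u,1}-\hat cZ_{u,0}\Psi)]}{\hat EZ_{u,1}},\qquad\hat\varphi_l(b)=\frac{\hat E[Z_{u,1}Z_{l,b}]}{\hat c\,\hat E[Z_{u,0}Z_{l,b}\Psi/\psi_l]}.$$
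We will show that $\hat G_l$ estimates a partial derivative of a convex loss, up to an unknown factor in $[\rho,1]$. This is enough for coordinate descent, even though we never evaluate the loss.

**Algorithm 2 (Weight-free descent, binary alphabet).**

1. For each $u$, start from $\beta=0$. For $\kappa=1,\frac12,\frac14,\dots,\kappa_0$, where $\kappa_0\asymp\varepsilon$, apply the following rules one at a time until neither applies to any $l$:
   - (a) if $|\hat G_l|>2\kappa$, subtract $\kappa\operatorname{sign}(\hat G_l)$ from $\beta_l$;
   - (b) if $\beta_l\ne0$ and $-\operatorname{sign}(\beta_l)\hat G_l<\rho\kappa/4$, subtract $\kappa\operatorname{sign}(\beta_l)$ from $\beta_l$.
2. For each pair $u,v$, mark the final quantities of $v$ by primes. With products over $l\ne u,v$, put
$$\bar A=\hat c\,\hat\varphi_v(0)\prod_l\psi_l,\qquad\bar B=\hat c'\hat\varphi_u'(0)\prod_l\psi_l',$$
$$\bar D=\hat c\,\hat c'\hat\varphi_v(0)\hat\varphi'_u(0)\prod_l\big(\psi_l+|\beta_l'|\,\hat\varphi_l(b_l')Z_{l,b_l'}\big).$$
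3. Output $\hat W_{uv}(a,b)=(-1)^{a+b}\hat J/4$, where
$$\hat J=\log\frac{\hat E[Z_{u,1}Z_{v,1}]}{\hat E[Z_{u,1}Z_{v,0}\bar B+Z_{u,0}Z_{v,1}\bar A-Z_{u,0}Z_{v,0}\bar D]}.$$

**Theorem 4 (Soundness of Algorithm 2).** *Let $k=2$ and $N\ge C\varepsilon^{-2}\log(n/\delta)$. With probability at least $1-\delta$, Algorithm 2 has error at most $\varepsilon$ and uses at most $Cn^2N/\varepsilon$ arithmetic operations. One may take $C=\exp(O((1+\lambda)/\rho^3))$, with an absolute constant in the exponent.*

Theorems 2–4 together give the following.

**Corollary 1 (Sample complexity).** *For $k=2$, $N^*\asymp\varepsilon^{-2}\log(n/\delta)$. For $k\ge3$, $\rho<1$ and $\min\{d,1/\varepsilon\}\le\log n$,*
$$N^*\asymp\min\{d,1/\varepsilon\}\,\varepsilon^{-2}\log(n/\delta).$$

The second statement covers all degrees once $n\ge e^{1/\varepsilon}$, and all small $\varepsilon$ when $d\le\log n$. Without a degree bound, the exponent of $1/\varepsilon$ is therefore $2$ for binary variables and $3$ otherwise.

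## 5 Conclusion

The invariance behind test-wise deletion determines the high-dimensional sample complexity of learning an MRF under unknown self-masking, and the answer changes between two and three states. For $k\ge3$, three questions remain. When $m>\log(n/\delta)$, our bounds differ by the factor $m/\log(n/\delta)$. The running time of Algorithm 1 is not polynomial in $1/\varepsilon$. Its constants are doubly exponential in $\lambda$, and we have not tried to optimize them. The results are theoretical, and we report no experiments.

## Appendix A: Notation and Terminology

The constant $C$ may change from line to line. For a set $L$ of variables, $L\setminus\sigma$ consists of those not assigned by $\sigma$.

The monomials $Z_\sigma$ form a basis for functions of $X^*$. For $f=\sum_\sigma f_\sigma Z_\sigma$, define
$$\|f\|=\sum_\sigma2^{|\sigma|}|f_\sigma|.$$
This norm is submultiplicative and dominates $\sup|f|$.

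The inverse of $\mathcal F_l$ is obtained by replacing $\varphi_l$ with $1/\varphi_l$. Both $\mathcal F_l$ and its inverse have operator norm at most $1+2\|\varphi_l-1\|_1/\rho$. Hence their tensor products, over any set of variables, have norm at most $e^{2\Lambda/\rho}$.

Write $Tf=E[f\mid X]$. By Assumption 1, $T$ is the tensor product of the maps $1\mapsto1$, $[g]_l\mapsto\pi_lg$. By Assumption 2, each value of a variable has probability at least $e^{-2\lambda}/k$ given any of the other variables.

## Appendix B: Related Work

**Missing data.** The invariance of odds ratios under selection on single variables is classical. Its use for structure learning under self-masking is taken from Qiao et al. (2024), and Dai et al. (2024) use a related principle for gene dropouts. The equations $E[\gamma_lf]=0$ are those of d'Haultfœuille (2010) and Li et al. (2023), who impose completeness to make the solution unique. We allow many solutions. Bhattacharyya et al. (2025) learn Gaussians under a known self-censoring mechanism. Caramanis, Kalavasis and Kouridakis (2026) show that unstructured missingness not at random can force exponential sample complexity, even for a Gaussian mean.

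**Graphical model learning.** The first identity in Lemma 1 is a masked form of the identity behind interaction screening (Vuffray et al. 2016). For known value-independent rates, $\mathcal F1$ is essentially the unbiased product estimator of Goel, Kane and Klivans (2019), which is the closest earlier work. Jayakumar et al. (2026) learn Ising models from low-order moments. Katiyar, Shah and Caramanis (2020) recover trees under unknown flip rates, up to an equivalence class.

We also borrow several standard tools. The rounding in Theorem 3 is a form of Maurey's argument (Pisier 1981). The forward and backward steps of Algorithm 2 follow Zhao and Yu (2007). Its last step adapts doubly robust odds-ratio estimation (Chen 2007; Tchetgen Tchetgen, Robins and Rotnitzky 2010). The first bound of Theorem 2 is the usual single-edge bound (Santhanam and Wainwright 2012).

## Appendix C: Proofs and Illustrations

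### Proof of Lemma 1

Since $w_l=1/\pi_l$, we have $T\mathcal F_l1=\varphi_l$ and $T\mathcal F_l[g]_l=\varphi_lT[g]_l$. Hence $T\mathcal Ff=(\prod_l\varphi_l)Tf$. For each value $y$ of $X_{-u}$, the form of $P$ gives
$$\pi_u(a')P(a',y)=c\,\pi_u(a)P(a,y)\prod_l\varphi_l(y_l).$$
Multiplying by $Tf(y)$ and summing over $y$ gives the first identity. The second follows from $T\gamma_l=0$. ∎

### Proof of Theorem 1

Let $\mathcal G=\bigotimes_{l\in U}\mathcal F_l$ and $\mathcal G'=\bigotimes_{l\in U}\mathcal F'_l$. A subscript $-l$ omits the factor $l$. For a function $f$ of $X_U^*$, put $\langle f\rangle_{xy}=E[Z_{u,x}Z_{v,y}f]$. By (1) and Lemma 1, for all $x,y\in\mathcal A$,
$$\langle f\rangle_{a'y}=c\,\varphi_v(y)\langle\mathcal Gf\rangle_{ay}+O(\eta\|f\|),\tag{3}$$
$$\langle f\rangle_{xb'}=c'\varphi_u'(x)\langle\mathcal G'f\rangle_{xb}.\tag{4}$$

**Reduction to a commutator.** Apply (3) and (4), in both orders, to $p=\langle1\rangle_{a'b'}$:
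$$p=cc'\varphi_v(b')\varphi_u'(a)\langle\mathcal G'\mathcal G1\rangle_{ab}+O(\eta),$$
$$p=cc'\varphi_v(b)\varphi_u'(a')\langle\mathcal G\mathcal G'1\rangle_{ab}+O(\eta).$$
The number $p$ and both coefficients lie in $[1/C,C]$. Also, $\log(\varphi_u'(a')/\varphi_u'(a))=J_{uv}(a,a';b,b')$. So the error to be bounded is the absolute log ratio of the two coefficients. Dividing each equation by its coefficient and subtracting shows that this error is at most
$$C\eta+C\big|\langle\mathcal G\mathcal G'1-\mathcal G'\mathcal G1\rangle_{ab}\big|.$$

Put $e_l=w_l'-w_l$ and $g_l=e_l(\varphi_l'-1)$. Definition 1 gives
$$\mathcal F_l\mathcal F_l'1-\mathcal F_l'\mathcal F_l1=[g_l(\varphi_l-1)]_l.$$
Telescoping over $U$, we obtain
$$\mathcal G\mathcal G'1-\mathcal G'\mathcal G1=\sum_{l\in U}[g_l(\varphi_l-1)]_l\,H_l,\qquad H_l=\prod_{j<l}\mathcal F_j\mathcal F_j'1\prod_{j>l}\mathcal F_j'\mathcal F_j1.\tag{5}$$

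Let $s_j=\|\varphi_j-1\|_1+\|\varphi'_j-1\|_1$, so that $\sum_js_j\le2\Lambda$. Call a family $(H_l)$ *tame* if
$$H_l=\prod_{j\in U\setminus\{l\}}(1+[h_{lj}]_j)\quad\text{with}\quad\|h_{lj}\|_\infty\le Cs_j.$$
The family in (5) is tame, and every tame family has $\|H_l\|\le C$. Applying $\mathcal G_{-l}^{-1}$ or $(\mathcal G'_{-l})^{-1}$ to each $H_l$ preserves tameness, with a larger constant.

In particular, a term $l\notin L$ of (5) contributes at most $C\|\varphi_l-1\|_1\|\varphi_l'-1\|_1$. It remains to show that the terms in $L$ contribute $O(\eta)$.

**The calibrated variables.** Let $(H_l)$ be any tame family. The coefficient of $Z_\sigma$ in $H_l$ is at most $\prod_{j\in\sigma}Cs_j$ in absolute value, uniformly in $l$, and it vanishes if $\sigma$ assigns $l$. Moreover $[e_l]_l=\gamma_l-\gamma_l'$, and $\gamma_l'$ contributes nothing by Lemma 1. Thus (2) gives, for all $x,y$,
$$\sum_{l\in L}\big|\langle[e_l]_lH_l\rangle_{xy}\big|\le4\eta\prod_{j\in U}(1+2kCs_j)\le C\eta.\tag{6}$$

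Next, (4) gives
$$\langle[e_l\varphi_l']_lH_l\rangle_{xb}=\frac{\langle[e_l]_l\,(\mathcal G'_{-l})^{-1}H_l\rangle_{xb'}}{c'\varphi_u'(x)}.$$
Since $g_l=e_l\varphi'_l-e_l$, two applications of (6) show that, for every tame family and every $x$,
$$\sum_{l\in L}\big|\langle[g_l]_lH_l\rangle_{xb}\big|\le C\eta.\tag{7}$$

Finally, $\|[g_l]_l\|\le C\|\varphi_l'-1\|_1$, so (3) gives
$$\langle[g_l\varphi_l]_lH_l\rangle_{ab}=\frac{\langle[g_l]_l\,\mathcal G_{-l}^{-1}H_l\rangle_{a'b}}{c\,\varphi_v(b)}+O\big(\eta\|\varphi_l'-1\|_1\big).$$
The error terms sum to $O(\eta)$. Two applications of (7) now give $\sum_{l\in L}|\langle[g_l(\varphi_l-1)]_lH_l\rangle_{ab}|\le C\eta$. ∎

### Proof of Theorem 2

**Reduction to one block.** Suppose that two admissible models on $h\le n$ nodes have interactions more than $2\varepsilon$ apart. Suppose also that their observed laws satisfy $\mathrm{KL}(\text{second}\,\|\,\text{first})\le\xi$.

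Form $B=\lfloor n/h\rfloor$ independent blocks, and leave the remaining nodes uniform and unmasked. Model $0$ uses the first model in every block. Model $i$ uses the second in block $i$ only. A successful estimator distinguishes all these models with error probability at most $\delta$. Fano's inequality for models $1,\dots,B$ and the Bretagnolle–Huber inequality for models $0$ and $1$ (Tsybakov 2009, Chapter 2) give
$$N\xi\ge(1-\delta)\log B-\log2,\qquad N\xi\ge\log\frac1{4\delta}.$$
If $h\le2\sqrt n$, these imply $N\xi\ge C^{-1}\log(n/\delta)$.

Let $g(0)=1$, $g(1)=-1$, and $g=0$ elsewhere. Two unmasked nodes with interaction $0$ or $3\varepsilon\,g\otimes g$ have $\xi\le C\varepsilon^2$. This proves the first bound.

**The block for $k\ge3$.** Put $q=g^2-2/k$ and $\bar\pi=(1+\rho)/2$. Fix $t_0\in(0,1)$ so small that $\bar\pi/(1\pm t_0)\in[\rho,1]$ and $|\log(1\pm t_0)|\le\lambda/2$.

The block consists of $u$, $v$ and $r$ further nodes. For $t\in\{0,t_0\}$, let $(X_u,X_v)$ be uniform on $\mathcal A^2$ and always observed. Put $y=g(X_u)+g(X_v)$ and let $s\in(0,1]$. Given $(X_u,X_v)$, the other nodes are independent, with
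$$\Pr(X_l=b\mid X_u,X_v)=\frac{(1+tq(b))\,e^{syg(b)}}{kM_t(y)},\qquad\pi_l(b)=\frac{\bar\pi}{1+tq(b)}.$$
The normalizer is
$$M_t(y)=1+p_t(\cosh(sy)-1),\qquad p_t=\frac2k\Big(1+t\Big(1-\frac2k\Big)\Big).$$
This is a pairwise MRF. It has $W_{ul}=W_{vl}=s\,g\otimes g$, fields $\log(1+tq)$ at the nodes $l$, and the uncentered potential $-r\log M_t(g(a)+g(b))$ on the pair $(u,v)$.

**Separation.** We have $J_{uv}(1,0;1,0)=-2r\log M_t(2)$. Since $k\ge3$, $p_{t_0}>p_0$. So the two values of $J_{uv}$ differ by at least $rs^2/C_1$, for a constant $C_1$. Choose $s$ by $rs^2=9C_1\varepsilon$. The two centered matrices $W_{uv}$ then differ by at least $9\varepsilon/4$ in some entry.

**Admissibility.** Let $r=\lfloor c_0m\rfloor$, where $c_0\le1/2$ is a positive constant with $3\sqrt{C_1c_0}\le\lambda/2$. If $r=0$, then $m$ is bounded and the first bound suffices.

Otherwise the maximum degree is $r+1\le d$. Also, $rs=\sqrt{9C_1\varepsilon r}\le\lambda/2$ and $s=O(\sqrt\varepsilon)$. The potential on $(u,v)$ is $O(\varepsilon)$, and so are the interaction and fields obtained by centering it. Hence the width is at most $\lambda$ for small $\varepsilon$. The block size satisfies $r+2\le\min\{n,2\sqrt n\}$.

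**Divergence.** We have
$$\Pr(X_l^*=b\mid X_u,X_v)=\frac{\bar\pi e^{syg(b)}}{kM_t(y)}.$$
Given $(X_u,X_v)$, node $l$ is therefore observed with probability $\bar\pi M_0(y)/M_t(y)=\bar\pi+O(s^2)$. Its law when observed does not depend on $t$.

Using $\mathrm{KL}(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(\bar\pi))\le(x-\bar\pi)^2/(\bar\pi(1-\bar\pi))$ and conditional independence, we may take
$$\xi\le Crs^4\le C\varepsilon^2/r\le C\varepsilon^2/m.$$
This proves the second bound. ∎

### Two Concentration Lemmas

**Lemma 2.** *If $N\ge C\tau^{-2}\log(n/\delta)$, then with probability at least $1-\delta/2$, $|\hat Ef-Ef|\le\tau\|f\|$ for all $f$ simultaneously.*

*Proof.* By linearity, it suffices to treat $Z_\sigma$ with $|\sigma|=s\ge1$. Hoeffding's inequality bounds the failure probability for one pattern by $2\exp(-2N\tau^24^s)$. There are at most $(nk)^s$ such patterns. Sum over $s$. ∎

Let $\mathcal N_l$ be the set of functions $g:\mathcal A\cup\{?\}\to[-1,1]$ such that $|E[g(X_l^*)Z_\sigma]|\le\tau2^{|\sigma|}$ for every $\sigma$ avoiding $l$. The heavy set of a true switch has at most $m_0=\min\{d,\Lambda/\tau\}$ elements.

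**Lemma 3.** *If $N\ge Cm_0\tau^{-2}(m_0+\log(n/\delta))$, then with probability at least $1-\delta/2$, every true switch $F'$ and every $\sigma$ satisfy*
$$\sum_{l\in K(F')\setminus\sigma}\ \max_{g\in\mathcal N_l}\big|(\hat E-E)[g(X_l^*)Z_\sigma]\big|\le\tau2^{|\sigma|}.$$

*Proof.* Fix $F'$ and $\sigma$, and let $s=|\sigma|$. The left side is the maximum of $(\hat E-E)Y$, where
$$Y=Z_\sigma\sum_{l\in K(F')\setminus\sigma}g_l(X_l^*),\qquad(g_l)\in\mathcal N=\prod_l\mathcal N_l.$$
The set $\mathcal N$ is deterministic, compact, convex and symmetric, and it has dimension at most $(k+1)m_0$. By the volume argument, it has a subset $\mathcal N_0$ of size at most $5^{(k+1)m_0}$ with $\mathcal N\subseteq\mathcal N_0+\frac12\mathcal N$. The maximum over $\mathcal N$ is thus at most twice the maximum over $\mathcal N_0$.

For $l\ne j$, the definition of $\mathcal N_l$ gives
$$|E[g_lg_jZ_\sigma]|\le\tau\|g_jZ_\sigma\|\le(1+4k)\tau2^s.$$
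Since $m_0\tau\le\Lambda$, it follows that $EY^2\le Cm_02^s$. Also $|Y|\le m_0$. Bernstein's inequality gives
$$\Pr\big((\hat E-E)Y>\tau2^{s-1}\big)\le\exp\big(-N\tau^22^s/(Cm_0)\big).$$
Take a union bound over $\mathcal N_0$, the at most $nk^2$ true switches, the at most $(nk)^s$ patterns, and $s\ge0$. ∎

### Proof of Theorem 3

We will choose $\tau\asymp\varepsilon$, so $m_0\asymp m$. Work on the events of Lemmas 2 and 3.

**The true switch passes.** By Lemmas 1 and 2, it satisfies the empirical version of (1) with $\eta=C\tau$. Lemma 1 also gives $\rho\gamma_l\in\mathcal N_l$. So Lemma 3 gives the empirical version of (2) with $\eta=\tau/\rho$.

**Some grid switch passes.** Fix the data. Round each true value $\varphi_l(b)$, independently and without bias, to one of the two nearest multiples of $\tau^2$. Mark rounded quantities by tildes, and let $\mathbf E$ denote expectation over the rounding. The heavy set does not grow, because $1+\tau$ is a grid point. Also, $\mathbf E\sum_l\|\tilde\varphi_l-1\|_1\le\Lambda/3$.

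In a fixed row, put $\zeta_l=\mathcal F_l1$ and $\Delta_l=\tilde\zeta_l-\zeta_l$. The $\Delta_l$ are independent and centered, with $\mathbf E\Delta_l^2\le\tau^2\|\varphi_l-1\|_1/\rho^2$. Since $\zeta_l,\tilde\zeta_l\ge1$, we have $|\log(\tilde\zeta_l/\zeta_l)-\Delta_l/\zeta_l|\le\Delta_l^2/2$. Therefore
$$\mathbf E\,\hat E\Big|\sum_l\log(\tilde\zeta_l/\zeta_l)\Big|\le C\tau.$$
By Markov's inequality, some rounding satisfies this bound with three times the constant and also has $\sum_l\|\tilde\varphi_l-1\|_1\le\Lambda$.

Now write
$$\mathcal FZ_\sigma=Z_\sigma\prod_{(l,b)\in\sigma}\frac{\varphi_l(b)}{\zeta_l}\ \prod_{l\ne u}\zeta_l.$$
This lies in $[0,C]$ before and after rounding. The logarithm of each factor in the first product changes by $O(\tau^2)$. Hence
$$\hat E|\tilde{\mathcal F}Z_\sigma-\mathcal FZ_\sigma|\le C(1+|\sigma|)\tau.$$

Rounding $c$ and the weights to their nets changes $c\tilde{\mathcal F}Z_\sigma$ by $O(\tau^2)$. It changes the sum in (2) by at most $(\Lambda/\tau)\tau^2$. The weight $w_l$ is irrelevant where $\tilde\varphi_l\equiv1$. So the resulting grid switch passes if $\Gamma$ is a large enough constant. Fix such a $\Gamma$.

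**Every passing switch is accurate.** Let $F$ pass. Lemma 2 gives (1) with $\eta=C\tau$. For $l\in K(F)$, the empirical version of (2) and Lemma 2 give $\gamma_l/C\in\mathcal N_l$.

Let $F'$ be the true switch at $(v;b\to b')$, and put $L=K(F)\cap K(F')\subseteq U$. Lemma 3 for $F'$ turns the empirical version of (2) into (2) for this $L$, with $\eta=C\tau$. No union bound over the data-dependent set $K(F)$ is needed, since $L$ lies in the fixed set $K(F')$.

For $l\in U\setminus L$, one of $\|\varphi_l-1\|_1$ and $\|\varphi'_l-1\|_1$ is at most $k\tau$. So the sum in Theorem 1 is at most $2k\Lambda\tau$, and every $\hat J_{uv}$ has error at most $C_2\tau$ for a constant $C_2$. Take $\tau=1/\lceil C_2/\varepsilon\rceil$.

**Running time.** In a grid switch, at most $\Lambda/\tau^2$ values $\varphi_l(b)$ differ from $1$. Thus there are at most $(n/\tau)^{C/\tau^2}$ grid switches. The left sides of (1) and (2) are at most $C/\tau$, so only patterns with $2^{|\sigma|}\le C/\tau^2$ need checking. ∎

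### Proof of Theorem 4

Work on the event of Lemma 2, with $\tau$ chosen below. That event covers all functions at once, including those built from the data.

**The loss.** Fix $u$, and let $P_0,P_1$ be the laws of $X_{-u}$ given $X_u=0,1$. Then $dP_1/dP_0\propto e^{\alpha^*\cdot x}$, with $\|\alpha^*\|_1\le4\lambda$. Let $Q_\alpha\propto e^{\alpha\cdot x}P_0$ and
$$\ell(\alpha)=\mathrm{KL}(P_1\,\|\,Q_\alpha).$$
This function is convex and vanishes at $\alpha^*$. It satisfies $\partial_l\ell=Q_\alpha(X_l=1)-P_1(X_l=1)$ and $\partial_l^2\ell\le1/4$.

In this proof, put $\varphi_l=T\psi_l$. Then $\varphi_l(x_l)\propto e^{\alpha_lx_l}$, where
$$\alpha_l=\operatorname{sign}(\beta_l)\log\big(1+\pi_l(b_l)|\beta_l|\big).$$
As a function of $\beta_l$, this is continuous and increasing, with slope between $\rho e^{-|\alpha_l|}$ and $1$.

Let $c$ and $G_l$ be the population versions of $\hat c$ and $\hat G_l$. We have $\psi_l=1$ on $\{X^*_l=1-b_l\}$, and $\varphi_l(1-b_l)=1$. Therefore
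$$G_l=(2b_l-1)\,\pi_l(1-b_l)\,(P_1-Q_\alpha)(X_l=1-b_l)=\pi_l(1-b_l)\,\partial_l\ell(\alpha).\tag{8}$$

Put $A_0=96\lambda/\rho^2$. If $\|\alpha\|_1\le A_0$, Bernoulli's inequality gives
$$\|\Psi\|=\prod_l(1+2|\beta_l|)\le\prod_l(1+\rho|\beta_l|)^{2/\rho}\le e^{2A_0/\rho}.$$
The population denominators are at least $1/C$. So, for small $\tau$, $|\hat G_l-G_l|\le C_0\tau$ whenever $\|\alpha\|_1\le A_0$. Take $\tau=\rho\kappa_0/(8C_0)$, which makes this error at most $\rho\kappa/8$ in every phase.

**Descent.** Let $\Phi_\kappa=\ell(\alpha)+\kappa\|\alpha\|_1$. We show by induction that $\Phi_\kappa\le A_0\kappa$ throughout phase $\kappa$, which implies $\|\alpha\|_1\le A_0$. Initially, convexity gives $\ell(0)\le\|\nabla\ell(0)\|_\infty\|\alpha^*\|_1\le4\lambda$.

A step changes one $\alpha_l$ by some $\Delta$ with $|\Delta|\le\kappa$. We use (8) for each rule.

- Under rule (a), $|\partial_l\ell|\ge15\kappa/8$, and $\Delta$ has the opposite sign. So $\Phi_\kappa$ changes by at most $(-\frac{15}8+\frac18+1)\kappa|\Delta|$.
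- Under rule (b), $-\operatorname{sign}(\alpha_l)\partial_l\ell\le3\kappa/8$. The step does not cross zero, since $\beta_l$ is a multiple of $\kappa$. So $\Phi_\kappa$ changes by at most $(\frac38+\frac18-1)\kappa|\Delta|$.

In both cases $\Phi_\kappa$ falls by at least $\kappa|\Delta|/2$, so the bound is maintained. It follows that $|\Delta|\ge\rho e^{-A_0}\kappa$, and the phase ends within $C/\kappa$ steps.

At the end of the phase, $|\partial_l\ell|\le3\kappa/\rho$ for all $l$. Also, $-\operatorname{sign}(\alpha_l)\partial_l\ell\ge\rho\kappa/8$ whenever $\alpha_l\ne0$. By convexity,
$$\ell(\alpha)\le\langle\nabla\ell(\alpha),\alpha-\alpha^*\rangle\le-\frac{\rho\kappa}8\|\alpha\|_1+\frac{12\lambda\kappa}\rho.$$
Hence $\Phi_{\kappa/2}\le48\lambda\kappa/\rho^2=A_0\kappa/2$, which completes the induction. The final iterate has $\ell(\alpha)\le C\kappa_0$, $\|\nabla\ell(\alpha)\|_\infty\le C\kappa_0$ and $\|\beta\|_1\le C$.

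**Consequences at one node.** The population version of $\hat\varphi_l(b)$ is $\varphi_l(b)P_1(X_l=b)/Q_\alpha(X_l=b)$. The gradient bound and Lemma 2 give
$$\hat\varphi_l(b)=\varphi_l(b)(1+O(\kappa_0)).\tag{9}$$

Let $f_u(x)=\pi_u(1)P(1,x)/(\pi_u(0)P(0,x))$, where $x$ is a value of $X_{-u}$. The functions $f_u$ and $c\prod_l\varphi_l$ equal $dP_1/dP_0$ and $dQ_\alpha/dP_0$, each multiplied by $EZ_{u,1}/EZ_{u,0}$. Both densities are at most $C$, and squared Hellinger distance is at most KL divergence. Since $\hat c=c+O(\tau)$,
$$E_{P_0}\Big(f_u-\hat c\prod_l\varphi_l\Big)^2\le C\kappa_0.\tag{10}$$

**The odds ratio.** Fix $u,v$, put $J=J_{uv}(0,1;0,1)$, and let $y$ range over the values of the other variables. Define
$$\mu(y)=\pi_u(0)\pi_v(0)P(0,0,y),\qquad A(y)=f_u(X_v=0,y),\qquad B(y)=f_v(X_u=0,y).$$
The corresponding masses for $(X_u,X_v)=(1,0),(0,1),(1,1)$ are $\mu A$, $\mu B$ and $e^J\mu AB$. Since $\mu(y)\le P_0(X_v=0,y)$, (9) and (10) give $\sum_y\mu(A-T\bar A)^2\le C\kappa_0$. The same holds for $B$ and $\bar B$.

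By (9), the conditional mean of the $l$-th factor of $\bar D$ is
$$\varphi_l+\hat\varphi_l(b_l')(\varphi_l'-1)=\varphi_l\varphi_l'\big(1+O(\kappa_0|\beta_l'|)\big).$$
Thus $T\bar D=T\bar A\cdot T\bar B+O(\kappa_0)$ uniformly. With $E$ in place of $\hat E$, the denominator in step 3 equals
$$\sum_y\mu AB-\sum_y\mu(A-T\bar A)(B-T\bar B)+O(\kappa_0)=e^{-J}E[Z_{u,1}Z_{v,1}]+O(\kappa_0),$$
by the Cauchy–Schwarz inequality.

The $l$-th factor of $\bar D$ has norm at most $(1+2|\beta_l|)(1+2|\beta_l'|)^2$, because $\hat\varphi_l\le2(1+|\beta_l|)$. So $\bar A,\bar B,\bar D$ have norm at most $C$. Lemma 2 and $E[Z_{u,1}Z_{v,1}]\ge1/C$ now give $|\hat J-J|\le C\kappa_0$. Take $\kappa_0$ to be the largest power of two below $\varepsilon/C$.

**Cost.** Each node takes at most $C/\kappa_0$ steps, and each step costs $O(nN)$ operations. Each final $\beta$ has at most $C/\kappa_0$ nonzero entries, so each pair costs at most $CN/\kappa_0$. Every constant above is bounded by a fixed polynomial in $1/\rho$, $e^\lambda$ and $e^{A_0/\rho}$, which gives the stated form of $C$. ∎
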